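# On Inference With Rare, Confounded Aggregate Shocks and No Outcome Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study panels with $n$ units and $T$ periods in which the instrument is the product of an exposure and an aggregate shock, each of which is sometimes zero. Potential outcomes are bounded and satisfy a static exclusion restriction, but are otherwise arbitrary. The probabilities of exposures and shocks are unknown and may depend on the potential outcomes. We assume that these probabilities have upper bounds away from one and that, given the unobservables, exposures are independent of each other and of the shocks. Let $m$ be the implied bound on the expected number of exposed cells. We construct an estimator with error of order $m^{-1/2}+\min(n,T)^{-1/2}$ and show that this rate is minimax. When the number of exposed units grows and the number of exposed cells is of order $m=o(\min(n,T))$, we obtain normal confidence intervals that need no sensitivity parameter. They are asymptotically exact when the variance is nondegenerate, and the condition on $m$ cannot be relaxed. The main tool is a deterministic filter that leaves any bounded matrix with forecast errors whose operator norm is of the order of pure noise.

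## 1 Introduction

Many empirical studies interact an aggregate shock $Z_t$ with a local exposure $D_i$ to learn how a policy $W_{it}$ affects an outcome $Y_{it}$. Usually neither variable is randomly assigned. Exposed regions differ from the others, and shocks arrive together with other aggregate events. Researchers have two standard responses. They can model the assignment process, as in design-based work, or they can model the outcomes, as in work on fixed effects and synthetic controls. This paper asks when conventional inference is possible with neither model.

Our starting point is Arkhangelsky and Korovkin (2019), henceforth AK, who add an unobserved aggregate confounder to a finite population design. They obtain a normal limit in a linear model with one confounder and stable loadings. They identify nonlinearity, structural breaks, and time-varying effects as obstacles to their method. Their analysis contains two sources of randomness that the researcher cannot isolate. Part of $Z_t$ is unexplained by the confounder (their Assumption 3.2), and $D_i$ has an unobserved random component (their Proposition 1).

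We show that these two sources can replace the outcome model when some units are unexposed and some periods have no shock. Suppose that potential outcomes are bounded and that the instrument acts only through the current policy. Given all unobservables, let units be exposed independently of each other and of the shocks, with probabilities at most $n_1/n$. Let shocks arrive with conditional probabilities at most $T_1/T$. Put $m=n_1T_1$ and $N=\min(n,T)$. We prove three results.

1. With these probability bounds away from one, the minimax error for the total effect divided by $m$ is of order $m^{-1/2}+N^{-1/2}$. The first term is the rate with known probabilities. Confounding therefore leaves the rate unchanged exactly when $m\lesssim N$.
2. Suppose that $n_1\to\infty$, $m=o(N)$, and the number of exposed cells is of order $m$. Then a $t$-statistic is asymptotically standard normal whenever its variance estimate is nondegenerate, and a small floor on that estimate gives valid intervals otherwise. With a strong first stage, the same holds for a local average treatment effect. The intervals involve no bound on the strength of selection.
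3. If the numbers of exposed units and of shocks grow and their product is at least of order $N$, no interval of comparable length is valid for every strength of selection.

The second result is the main one. It gives standard errors of order $(n_1T_1)^{-1/2}$ without low rank, smoothness, stationarity, or independent errors. If a factor model with exogenous independent errors does hold, our estimator is asymptotically equivalent to one that knows the factor component.

Inference for synthetic control estimators typically relies on a linear factor model (Arkhangelsky et al., 2021). The closest paper is Imbens and Viviano (2023). They also separate the selection of units from the selection of periods, express the bias as a product of two imbalances, and consider few treated cells. They assume a factor model with limited confounding in at least one dimension. Athey and Imbens (2025) prove consistency under latent overlap in a smooth nonparametric factor model, and Deaner, Hsiang, and Zeleneev (2026) obtain normal inference in such a model. The latter allow a fixed adoption date, which we do not. In exchange, we have no latent dimension or smoothness condition, and we permit selection on idiosyncratic shocks.

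Design-based inference allows rich outcomes but uses knowledge of the assignment process (Adão, Kolesár, and Morales, 2019; Borusyak and Hull, 2023; Bottmer et al., 2024). Sensitivity analysis relaxes that knowledge and delivers bounds (Rosenbaum, 2002; Sheng and Torgovitsky, 2026). Chen (2023) combines arbitrary bounded outcomes, random timing, and online regression to obtain regret bounds for synthetic control. We share that point of view and use it for inference.

Our filter adapts the Schur parametrization of contractions (Parrott, 1978; Davis, Kahan, and Weinberger, 1982; Constantinescu, 1996). Its clipping step is in the spirit of defensive forecasting (Vovk, Takemura, and Shafer, 2005). Spectral potentials also appear in online matrix prediction (Hazan, Kale, and Shalev-Shwartz, 2012; Foster, Rakhlin, and Sridharan, 2018). Our argument needs forecasts that are predictable along units and periods simultaneously, with no logarithmic loss.

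Section 2 presents the estimator. Section 3 states the model and the results, and Section 4 gives extensions. Proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_{op}$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius, and nuclear norms. The identity matrix is $\mathcal I$. The relation $a\lesssim b$ means that $a/b$ is bounded.

## 2 Stylized Example

### 2.1 Conventional Analysis

A national program is activated in occasional periods and reaches only eligible regions. Put $d_i=\mathbf 1\{D_i\ne0\}$ and $z_t=\mathbf 1\{Z_t\neq0\}$, and call the cell $(i,t)$ *exposed* if $d_iz_t=1$. Let $A_{it}$ be the outcome without the program. It is observed in every other cell.

Suppose that eligibility is more likely in fragile regions and activation is more likely in recessions. If fragile regions suffer more in recessions, two-way fixed effects are biased. The AK weights remove this bias when fragility is a stable linear loading. Their theory does not cover an economy in which the number and incidence of aggregate disturbances change without restriction.

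### 2.2 New Estimator

Let $J=\{t:z_t=0\}$. Form a *donor pool* $I$ by retaining each unit with $d_i=0$ independently with probability $1/2$. Units are taken in any order fixed in advance.

> **Algorithm 1: Filter.** The inputs are an array $A$ with entries in $[-1,1]$ and a number $K\ge4$. Put $\kappa=2K(\sqrt n+\sqrt T)$. For $t=1,\dots,T$ and $i=1,\dots,n$:
>
> 1. Collect the residuals of donors $j\in I$, $j<i$, and periods $s\in J$, $s<t$, into the matrix $P=(R_{js})$ and the vectors $r=(R_{is})_s$ and $c=(R_{jt})_j$.
> 2. Set $f_{it}=r^\top(\kappa^2\mathcal I-P^\top P)^{-1}P^\top c$, with $f_{it}=0$ if $P$ is empty.
> 3. Let $u_{it}$ be $Kf_{it}$ clipped to $[-1,1]$. The forecast is $\hat A_{it}=u_{it}+f_{it}$.
> 4. Define $B_{it}=A_{it}-u_{it}$ and $R_{it}=A_{it}-\hat A_{it}=B_{it}-f_{it}$.

No forecast uses an exposed cell, so every $\hat A_{it}$ can be computed. Apply the filter to the outcome and to the policy variable, with the same donors and with superscripts $y$ and $w$. The estimators are
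$$
\hat\delta=\sum_{i,t}d_iz_t(Y_{it}-\hat A^y_{it}),\qquad
\hat\pi=\sum_{i,t}d_iz_t(W_{it}-\hat A^w_{it}),\qquad
\hat\tau=\hat\delta/\hat\pi .
$$

The next lemma is the basis of our analysis. For an array $X$, let $X^\circ$ be its restriction to $I\times J$.

**Lemma 1 (Filter).** *For every $A\in[-1,1]^{n\times T}$ and all sets $I,J$, Algorithm 1 is well defined, and*
$$
\|R^\circ\|_{op}<\kappa,\qquad \|R^\circ\|_F^2\le 6nT,\qquad \|f^\circ\|_F^2\le \frac{9nT}{K},\qquad \langle B^\circ,u^\circ\rangle\ge-\frac{16nT}{K}.
$$

A matrix of independent signs has operator norm of order $\sqrt n+\sqrt T$. For fixed $K$, the filter reduces every bounded matrix to that order.

### 2.3 Discussion

#### 2.3.1 Intuition

A researcher who knew the assignment probabilities could construct odds weights $w$ on $I$ and $v$ on $J$ such that $\varepsilon=d-w$ and $\xi=z-v$ have mean zero. The estimation error is
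$$
d^\top Rz=\varepsilon^\top R\xi+\varepsilon^\top Rv+w^\top R\xi+w^\top Rv. \tag{2.1}
$$
The last term is the confounding bias. We cannot estimate $w$ or $v$, because each unit and each period is assigned only once. Lemma 1 makes this unnecessary, since $|w^\top Rv|\le\kappa\|w\|\|v\|$ for all weights at once.

Each residual depends only on the assignments of earlier units and earlier periods. The other three terms are therefore martingales. When $m=o(N)$ and $K$ grows slowly, the first term dominates. In that term we can replace $R$ by the bounded array $B$, so the normal limit needs no moment condition on the forecasts.

#### 2.3.2 Limitations

The main results require unexposed units and periods without shocks. They rule out spillovers, carryover from a unit's own past exposure, and shocks whose dates are determined by the unobservables. Our main model and that of AK are thus not nested. Section 4.2 treats designs without zeros under constant effects. The constants in our bounds are conservative, and we offer no evidence on performance in small panels.

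## 3 Theoretical Analysis

### 3.1 Causal Model

Let $H$ be a latent state with values in an arbitrary space. It can contain all unit characteristics, all idiosyncratic shocks, and the entire paths of any number of aggregate confounders. A deterministic $H$ gives a finite population model.

**Assumption 3.1 (Potential outcomes).** *The data satisfy $W_{it}=W_{it}(D_iZ_t)$ and $Y_{it}=Y_{it}(W_{it})$. The functions $W_{it}(\cdot)$ and $Y_{it}(\cdot)$ take values in $[-1,1]$ and are determined by $(H,Z_1,\dots,Z_{t-1})$.*

The dependence on past shocks allows feedback through the aggregate economy. Any known bound can be rescaled to one.

**Assumption 3.2 (Overlap).** *Given $H$, the variables $D_1,\dots,D_n$ and the vector $Z=(Z_1,\dots,Z_T)$ are mutually independent. For numbers $p\in[1/n,1)$ and $q\in[1/T,1)$,*
$$
p_i:=\mathbb P(d_i=1\mid H)\le p,\qquad q_t:=\mathbb P(z_t=1\mid H,Z_1,\dots,Z_{t-1})\le q .
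$$

Within these bounds the probabilities are unrestricted. The shocks may be serially dependent and nonstationary. Define
$$
n_1=np,\qquad T_1=Tq,\qquad m=n_1T_1,\qquad N=\min(n,T),\qquad M=\sum_{i,t}d_iz_t .
$$
Thus $M$ is the realized number of exposed cells, and $\mathbb E M\le m$. The condition $m/M=O_p(1)$, used below, says that the largest probabilities are of the same order as the average ones.

The baseline arrays are $A^w_{it}=W_{it}(0)$ and $A^y_{it}=Y_{it}(W_{it}(0))$. The targets are
$$
\delta=\sum_{i,t}d_iz_t(Y_{it}-A^y_{it}),\qquad \pi=\sum_{i,t}d_iz_t(W_{it}-A^w_{it}),\qquad \tau=\delta/\pi .
$$
The ratio $\delta/M$ is the average effect of exposure on exposed cells. If exposure never lowers the policy variable, $\tau$ is a convex combination of cell-level causal slopes. For a binary policy it is then the average effect on exposed compliers, as in Imbens and Angrist (1994), although their independence condition need not hold here.

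### 3.2 Statistical Properties

**Theorem 1 (Error bound).** *Under Assumptions 3.1 and 3.2, for all $n$, $T$ and $K\ge4$,*
$$
\frac{\big(\mathbb E(\hat\delta-\delta)^2\big)^{1/2}}{m}\le\frac{1}{(1-p)(1-q)}\left(\frac{5}{\sqrt m}+\frac{24K}{\sqrt N}\right).
$$
*The same bound holds for $\hat\pi-\pi$. If $K$ is fixed, $p$ and $q$ are bounded away from one, $m,N\to\infty$, and $m/\pi=O_p(1)$, then $\hat\tau-\tau=O_p(m^{-1/2}+N^{-1/2})$.*

The theorem covers frequent as well as rare shocks. Given $p$ and $q$, Chebyshev's inequality turns it into a finite-sample confidence interval. Our main result removes the need for such sensitivity parameters when exposed cells are few.

The relevant variance is a sum of squared residuals over exposed cells. This sum is another missing counterfactual, so we estimate it with the same filter.

> **Algorithm 2: Inference.** For $k,l\in\{y,w\}$, apply Algorithm 1, with the same donors, to the array $C^{kl}_{it}=B^k_{it}B^l_{it}/4$. Form the $2\times2$ matrix with entries
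> $$\hat V_{kl}=4\sum_{i,t}d_iz_t\hat C^{kl}_{it}.$$

Limits are taken along arbitrary sequences of models, with deterministic $K$.

**Theorem 2 (Inference).** *Suppose Assumptions 3.1 and 3.2 hold, and*
$$
n_1\to\infty,\qquad K\to\infty,\qquad K^2m/N\to0. \tag{3.1}
$$
*Consider either of the following cases:*

- *$m/M=O_p(1)$, $\ \Delta=\hat\delta-\delta$, and $\hat\sigma^2=\hat V_{yy}$;*
- *$m/\pi=O_p(1)$, $\ \Delta=\hat\pi(\hat\tau-\tau)$, and $\hat\sigma^2=\hat V_{yy}-2\hat\tau\hat V_{yw}+\hat\tau^2\hat V_{ww}$.*

*Then $\hat\sigma^2=O_p(m)$, and for every $c_0>0$ and $\alpha\in(0,1)$,*
$$
\liminf\ \mathbb P\Big(|\Delta|\le\Phi^{-1}(1-\alpha/2)\sqrt{\max(\hat\sigma^2,c_0M)}\Big)\ge1-\alpha .
$$
*If $\hat\sigma^2/m$ is bounded away from zero in probability, then $\Delta/\hat\sigma\to_d\mathcal N(0,1)$.*

A suitable $K$ exists whenever $m=o(N)$, and choosing it requires only the order of $m$. For example, $K=\max(4,\log N)$ works whenever $m\log^2N=o(N)$. The number of shocks need not grow, and the variance need not converge.

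The next result shows that neither the rate nor the threshold can be improved.

**Theorem 3 (Lower bounds).**

*(a) For all $n,T,p,q$ as in Assumption 3.2 and every estimator $\tilde\delta$, some model satisfying Assumptions 3.1 and 3.2 has*
$$
\frac{\big(\mathbb E(\tilde\delta-\delta)^2\big)^{1/2}}{m}\ge\max\left(\frac1{\sqrt m},\ \frac1{14\sqrt N}\right).
$$

*(b) Let $\bar p,\bar q\le1/2$ satisfy $n\bar p\to\infty$, $T\bar q\to\infty$, and $N\lesssim n\bar p\,T\bar q$. For all $C,\epsilon>0$ there is a constant $\Gamma$ with the following property. For large $n$ and $T$, every interval of length at most $C\sqrt M$ covers $\delta$ with probability at most $1/2+\epsilon$ in some model that has $\mathbb P(d_i=1)=\bar p$ and $\mathbb P(z_t=1)=\bar q$ and satisfies both assumptions with $p\le\Gamma\bar p$ and $q\le\Gamma\bar q$.*

Let $p$ and $q$ be bounded away from one. With known probabilities, the estimator $\varepsilon^\top Y\xi$ has error $\varepsilon^\top A^y\xi=O_p(\sqrt m)$. By Theorems 1 and 3(a), that rate is attainable with unknown probabilities if and only if $m\lesssim N$.

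For inference, suppose that $n\bar p\,T\bar q=o(N)$ and $M$ is of this order. Theorem 2 then gives one interval for $\delta$ that is valid for every fixed $\Gamma$. Since $\hat V_{yy}\le4M+o_p(m)$, its length can be capped at $C\sqrt M$ with $C$ independent of $\Gamma$. Part (b) rules out such an interval as soon as the number of exposed cells reaches the order of $N$.

Finally, dispensing with an outcome model has no first-order cost when a conventional one is correct.

**Proposition 1.** *Suppose Assumptions 3.1 and 3.2 and condition (3.1) hold. Let $H=(H_0,E)$ and $A^y=L+E$, where $L$ is determined by $H_0$ and $\|L\|_*\lesssim\sqrt{mnT}$. Let $E$ have independent mean-zero entries and be independent of $(H_0,D,Z)$. Then*
$$
\hat\delta-\delta=\sum_{i,t}d_iz_tE_{it}+o_p(\sqrt m),\qquad \hat V_{yy}=\sum_{i,t}d_iz_tE_{it}^2+o_p(m).
$$

The leading term is the error of a researcher who knows $L$. The norm condition permits $O(m)$ factors of any strength.

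## 4 Extensions

### 4.1 A Single Event

The theory includes a policy that is adopted once, provided that its date is not predictable from the latent state.

**Corollary 1.** *Suppose Assumption 3.1 holds, as do the independence condition and the bound on $p_i$ in Assumption 3.2. Let $Z_t=\mathbf 1\{t=t^*\}$ for a random $t^*\in\{1,\dots,T\}$ with $\mathbb P(t^*=t\mid H)\le\Gamma/T$, where $\Gamma$ is a constant. Then Theorem 2 holds with $m$ replaced by $n_1$.*

The target is the effect on impact. The procedure uses no data after $t^*$, so the policy may remain in force and have lasting effects.

### 4.2 Designs Without Zeros

In AK's application, exposures and shocks are continuous. With constant effects, the rate $N^{-1/2}$ is still attainable without a confounding model. For $X\in\{Y,W\}$, consider the reduced form
$$
X_{it}=\alpha_i+\mu_t+\beta D_iZ_t+A_{it},
$$
with unrestricted fixed effects. The structural effect is the ratio of the two coefficients. Let tildes denote demeaning, in both dimensions for matrices, and define
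$$
(\hat\omega,\hat\beta)=\arg\min_{\omega,b}\ \|\tilde X^\top\omega-b\tilde Z\|^2+n\|\omega\|^2\quad\text{subject to}\quad \tilde D^\top\omega=1. \tag{4.1}
$$
This is a one-equation version of the AK program, without sample splitting.

**Proposition 2.** *Let $A_{it}$ be determined by $(H,Z_1,\dots,Z_{t-1})$, with $\mathbb E\|A\|_F^2\lesssim nT$. Suppose the independence condition of Assumption 3.2 holds and that $D_i$ and $Z_t$ have uniformly bounded fourth moments. Suppose that $\mathbb V(D_i\mid H)$ and $\mathbb V(Z_t\mid H,Z_1,\dots,Z_{t-1})$ are uniformly bounded, and that their averages over $i$ and over $t$ exceed a positive constant with probability approaching one. Then $\hat\beta-\beta=O_p(N^{-1/2})$ as $N\to\infty$. No estimator has error $o_p(N^{-1/2})$ along all such sequences.*

## 5 Conclusion

An instrument built from exposures and shocks carries two sources of randomness. Under bounded outcomes, static exclusion, conditional independence, and overlap, they can substitute for a model of the outcomes, even when both are confounded. The price of confounding is an additional error of order $\min(n,T)^{-1/2}$. With a growing number of exposed units and few exposed cells, this error is negligible and normal inference is available. With more exposed cells, intervals of the usual length require further assumptions.

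## References

Adão, R., M. Kolesár, and E. Morales (2019). Shift-share designs: Theory and inference. *Quarterly Journal of Economics* 134.

Arkhangelsky, D., S. Athey, D. Hirshberg, G. Imbens, and S. Wager (2021). Synthetic difference-in-differences. *American Economic Review* 111.

Arkhangelsky, D., and V. Korovkin (2019). On policy evaluation with aggregate time-series instruments. arXiv:1905.13660, revised version.

Athey, S., and G. Imbens (2025). Identification of average treatment effects in nonparametric panel models. arXiv:2503.19873.

Borusyak, K., and P. Hull (2023). Nonrandom exposure to exogenous shocks. *Econometrica* 91.

Bottmer, L., G. Imbens, J. Spiess, and M. Warnick (2024). A design-based perspective on synthetic control methods. *Journal of Business & Economic Statistics* 42.

Chen, J. (2023). Synthetic control as online linear regression. *Econometrica* 91.

Constantinescu, T. (1996). *Schur Parameters, Factorization and Dilation Problems*. Birkhäuser.

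Davis, C., W. Kahan, and H. Weinberger (1982). Norm-preserving dilations and their applications to optimal error bounds. *SIAM Journal on Numerical Analysis* 19.

Deaner, B., C.-W. Hsiang, and A. Zeleneev (2026). Simple specification-free causal inference in large panels. arXiv:2503.20769.

Foster, D., A. Rakhlin, and K. Sridharan (2018). Online learning: Sufficient statistics and the Burkholder method. arXiv:1803.07617.

Hall, P., and C. Heyde (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Hazan, E., S. Kale, and S. Shalev-Shwartz (2012). Near-optimal algorithms for online matrix prediction. arXiv:1204.0136.

Imbens, G., and J. Angrist (1994). Identification and estimation of local average treatment effects. *Econometrica* 62.

Imbens, G., and D. Viviano (2023). Identification and inference for synthetic controls with confounding. arXiv:2312.00955.

Parrott, S. (1978). On a quotient norm and the Sz.-Nagy–Foiaş lifting theorem. *Journal of Functional Analysis* 30.

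Rosenbaum, P. (2002). *Observational Studies*. Springer.

Sheng, P., and A. Torgovitsky (2026). What's the magic formula instrument? arXiv:2606.21569.

Vovk, V., A. Takemura, and G. Shafer (2005). Defensive forecasting. *AISTATS*.

## Appendix A: Proofs

### A.1 Part I: The Filter

**Proof of Lemma 1.** The recursion on $I\times J$ uses only cells in $I\times J$. Every matrix $P$ in the algorithm is a submatrix of $R^\circ$. It thus suffices to work on this block. Relabel its rows $1,\dots,n_0$ and its columns $1,\dots,T_0$, and drop the superscript. Note that $|B_{it}|\le2$.

*Operator norm.* For a matrix $X$, put
$$
S(X)=\begin{pmatrix}\kappa\mathcal I&-X\\-X^\top&\kappa\mathcal I\end{pmatrix}.
$$
This matrix is positive definite if and only if $\|X\|_{op}<\kappa$. Let $S_{it}$ be $S$ evaluated at the leading $i\times t$ block of $R$, and let $\Lambda_{it}=\det S_{it}$. In particular, $\Lambda_{i0}=\kappa^i$ and $\Lambda_{0t}=\kappa^t$. Define
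$$
a_{it}=\Lambda_{it}/\Lambda_{i-1,t},\qquad b_{it}=\Lambda_{it}/\Lambda_{i,t-1},
$$
so that $a_{i0}=b_{0t}=\kappa$. We show by induction on $i+t$ that $S_{it}$ is positive definite and
$$
\min(a_{it},b_{it})\ge\kappa(1-2/K^2)\ge\kappa/2. \tag{A.1}
$$

At the cell $(i,t)$, the induction hypothesis gives $\|P\|_{op}<\kappa$, so $f_{it}$ is defined. Up to a permutation, $S_{it}$ is obtained by bordering $S(P)$ with the vectors $(0,-r)$ and $(-c,0)$. The lower left block of $S(P)^{-1}$ is $(\kappa^2\mathcal I-P^\top P)^{-1}P^\top$. Hence the Schur complement of $S(P)$ in $S_{it}$ has off-diagonal entry $-R_{it}-f_{it}=-B_{it}$. Its diagonal entries are ratios of determinants, and it equals
$$
\begin{pmatrix}a_{i,t-1}&-B_{it}\\-B_{it}&b_{i-1,t}\end{pmatrix}.
$$
It follows that
$$
\Lambda_{it}=\Lambda_{i-1,t-1}\,(a_{i,t-1}b_{i-1,t}-B_{it}^2), \tag{A.2}
$$
and therefore
$$
a_{it}=a_{i,t-1}-\frac{B_{it}^2}{b_{i-1,t}},\qquad b_{it}=b_{i-1,t}-\frac{B_{it}^2}{a_{i,t-1}}.
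$$
Sum the first recursion along row $i$. Since $\kappa^2\ge4K^2T$,
$$
a_{it}=\kappa-\sum_{s\le t}\frac{B_{is}^2}{b_{i-1,s}}\ge\kappa-\frac{8T}{\kappa}\ge\kappa\Big(1-\frac2{K^2}\Big).
$$
The bound on $b_{it}$ is symmetric. The Schur complement has positive diagonal entries and determinant $a_{it}b_{i-1,t}>0$. Thus $S_{it}$ is positive definite, which completes the induction and gives $\|R\|_{op}<\kappa$.

*Remaining bounds.* By (A.2),
$$
1-\frac{B_{it}^2}{a_{i,t-1}b_{i-1,t}}=\frac{\Lambda_{it}\Lambda_{i-1,t-1}}{\Lambda_{i,t-1}\Lambda_{i-1,t}}.
$$
The product over all cells telescopes to $\kappa^{-n_0-T_0}\Lambda_{n_0T_0}=\det(\mathcal I-R^\top R/\kappa^2)$. By (A.1) and $\kappa^2\ge4K^2$, we have $a_{i,t-1}b_{i-1,t}-B_{it}^2\ge\kappa^2(1-5/K^2)$. The inequalities $x\le-\log(1-x)\le x/(1-x)$ now give
$$
\frac{\|R\|_F^2}{\kappa^2}\le-\log\det\Big(\mathcal I-\frac{R^\top R}{\kappa^2}\Big)\le\frac{\|B\|_F^2}{\kappa^2(1-5/K^2)}.
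$$
For $K\ge4$ we have $(1-5/K^2)^{-1}\le1+8/K^2$. Hence
$$
\|R\|_F^2\le\|B\|_F^2+32nT/K^2\le6nT.
$$
Substituting $R=B-f$ in the first inequality yields
$$
\|f\|_F^2\le2\langle B,f\rangle+32nT/K^2. \tag{A.3}
$$

In every cell,
$$
KB_{it}f_{it}\le B_{it}u_{it}\le1/4.
$$
The first inequality is an equality when $|Kf_{it}|\le1$. If $Kf_{it}>1$, it holds because $u_{it}=1$ and $B_{it}\le0$. The case $Kf_{it}<-1$ is symmetric. The second inequality follows from $(A_{it}-u_{it})u_{it}\le A_{it}^2/4$.

Combining these with (A.3) gives
$$
\|f\|_F^2\le \frac{nT}{2K}+\frac{32nT}{K^2}\le\frac{9nT}K,\qquad \langle B,u\rangle\ge K\langle B,f\rangle\ge-\frac{16nT}K.\qquad\blacksquare
$$

### A.2 Part II: Estimation and Inference

Let $\iota_i=\mathbf 1\{i\in I\}$. Call an array *nonanticipating* if its $(i,t)$ entry is a function of $(H,\iota_1,\dots,\iota_{i-1},Z_1,\dots,Z_{t-1})$. By induction, a nonanticipating input to Algorithm 1 produces nonanticipating $f,u,B,R$. This applies to $A^y$ and $A^w$, and then to $C^{kl}$. For fixed $n,T,K,I,J$, the outputs are continuous functions on $[-1,1]^{n\times T}$, so all moments below are finite.

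Define
$$
\mathcal F_i=\sigma\big(H,Z,(D_j,\iota_j)_{j\le i}\big),\qquad \mathcal T_t=\sigma(H,D,\iota,Z_1,\dots,Z_t).
$$
The $(i,t)$ entry of a nonanticipating array is measurable with respect to both $\mathcal F_{i-1}$ and $\mathcal T_{t-1}$. Put
$$
w_i=\frac{2\iota_ip_i}{1-p_i},\qquad v_t=\frac{(1-z_t)q_t}{1-q_t},\qquad \varepsilon=d-w,\qquad\xi=z-v .
$$
Let $\eta_D=(1-p)/2$ and $\eta_Z=1-q$. Direct calculation gives
$$
\mathbb E[\varepsilon_i\mid\mathcal F_{i-1}]=0,\quad \mathbb E[\varepsilon_i^2\mid\mathcal F_{i-1}]\le\frac p{\eta_D},\quad w_i\le\frac p{\eta_D},\quad \mathbb P(i\in I\mid\mathcal F_{i-1})\ge\eta_D .
$$
Hence, for $\mathcal F_{i-1}$-measurable scalars or vectors $X_i$,
$$
\mathbb E\sum_i\|X_i\|^2\le\frac1{\eta_D}\mathbb E\sum_{i\in I}\|X_i\|^2,\qquad
\mathbb E\Big\|\sum_i\varepsilon_iX_i\Big\|^2\le\frac p{\eta_D^2}\mathbb E\sum_{i\in I}\|X_i\|^2. \tag{A.4}
$$
The same statements hold over time, with $(\xi,v,q,\eta_Z,J,\mathcal T)$ in place of $(\varepsilon,w,p,\eta_D,I,\mathcal F)$. We refer to both versions as (A.4).

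**Proof of Theorem 1.** We bound $d^\top Rz$ for any nonanticipating input with entries in $[-1,1]$. Put $\eta=\eta_D\eta_Z$, and consider the four terms of (2.1). Apply (A.4) twice to the first term and once to each of the next two. By Lemma 1,
$$
\begin{aligned}
\mathbb E(\varepsilon^\top R\xi)^2&\le pq\,\mathbb E\|R^\circ\|_F^2/\eta^2\le6m/\eta^2,\\
\mathbb E(\varepsilon^\top Rv)^2&\le p\,\mathbb E\|R^\circ v\|^2/\eta_D^2\le\kappa^2pq^2T/\eta^2,\\
\mathbb E(w^\top R\xi)^2&\le q\,\mathbb E\|w^\top R^\circ\|^2/\eta_Z^2\le\kappa^2qp^2n/\eta^2,\\
|w^\top Rv|&\le\kappa pq\sqrt{nT}/\eta .
\end{aligned}
$$
Let $\rho=\kappa/\sqrt{nT}\le4K/\sqrt N$. Since $n_1,T_1\ge1$, each of the last three terms has $L^2$ norm at most $m\rho/\eta$. The total is at most $(\sqrt{6m}+3m\rho)/\eta$, which gives the stated bound.

For the ratio, use $\hat\pi(\hat\tau-\tau)=(\hat\delta-\delta)-\tau(\hat\pi-\pi)$. Here $\hat\pi/\pi\to_p1$, and $\tau=O_p(1)$ because $|\delta|\le2M=O_p(m)$. $\blacksquare$

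Let $\mathcal G=\sigma(H,Z,\iota)$. All nonanticipating arrays are $\mathcal G$-measurable. Because only some unexposed units are donors, the exposures remain random given $\mathcal G$.

**Lemma A.1.** *Under Assumptions 3.1 and 3.2 and condition (3.1), there are a random vector $S$ and a $\mathcal G$-measurable positive semidefinite matrix $V=O_p(m)$ such that*
$$
(\hat\delta-\delta,\hat\pi-\pi)^\top=S+o_p(\sqrt m),\qquad \hat V=V+o_p(m),
$$
*and, for every $\mathcal G$-measurable vector $\lambda=O_p(1)$,*
$$
\mathbb E\big[e^{\mathrm i\lambda^\top S/\sqrt m}\mid\mathcal G\big]-e^{-\lambda^\top V\lambda/(2m)}\to_p0 .
$$

**Proof.** Condition (3.1) implies $p,q\to0$, $\rho^2m\to0$, and $T_1=o(m)$. In Steps 1–3, $R=B-f$ denotes any fixed linear combination of $R^y$ and $R^w$. The array $B$ is bounded, and the three norm bounds of Lemma 1 hold up to constants.

*Step 1: row sums.* Put $G=Rz$ and $g=B\xi$, so that $G-g=Rv-f\xi$. By (A.4) and Lemma 1,
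$$
\mathbb E\|G-g\|^2\lesssim\kappa^2q^2T+qnT/K=nT_1(\rho^2T_1+1/K)=o(nT_1). \tag{A.5}
$$
The Burkholder–Rosenthal inequality (Hall and Heyde, 1980, Theorem 2.12) states that martingale differences $X_t$ satisfy
$$
\mathbb E\Big(\sum_t X_t\Big)^4\lesssim\mathbb E\Big(\sum_t\mathbb E[X_t^2\mid\mathcal T_{t-1}]\Big)^2+\sum_t\mathbb EX_t^4.
$$
Applied to $X_t=B_{it}\xi_t$, it gives
$$
\mathbb Eg_i^4\lesssim T_1^2. \tag{A.6}
$$
In particular, $\mathbb E\|G\|^2\lesssim nT_1$. The proof of Theorem 1 also shows that $w^\top G=O_p(m\rho)=o_p(\sqrt m)$.

*Step 2: conditional centering.* Given $\mathcal G$, the exposures are independent, with
$$
\tilde p_i:=\mathbb P(d_i=1\mid\mathcal G)=\frac{2(1-\iota_i)p_i}{1+p_i}\le2p .
$$
The variables $\tilde p_i-w_i$ are $\mathcal F_i$-martingale differences of size $O(p)$, and $G_i$ and $g_i$ are $\mathcal F_{i-1}$-measurable. Thus $\sum_i(\tilde p_i-w_i)G_i$ has second moment $O(p^2nT_1)=o(m)$, and
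$$
d^\top Rz=\sum_i(d_i-\tilde p_i)G_i+o_p(\sqrt m). \tag{A.7}
$$
Likewise, $\sum_i(\tilde p_i-w_i)g_i^2$ has second moment $O(np^2T_1^2)=o(m^2)$. By (A.5) and the Cauchy–Schwarz inequality, $p\,\mathbb E\sum_i|G_i^2-g_i^2|=o(m)$. Since also $\sum_i\tilde p_i^2G_i^2=O_p(pm)$,
$$
\sum_i\tilde p_i(1-\tilde p_i)G_i^2=\sum_iw_iG_i^2+o_p(m). \tag{A.8}
$$

*Step 3: covariances across periods vanish.* Let $R_t\in\mathbb R^I$ be column $t$ of $R$ restricted to the donors. Write $\langle a,b\rangle_w=\sum_iw_ia_ib_i$, and define
$$
e_t=\sum_{s\le t}\xi_sR_s,\qquad x_t=\sum_{s\le t}z_sR_s .
$$
Lemma 1 and (A.4) give, uniformly in $t$,
$$
\|x_t-e_t\|^2\lesssim\kappa^2q^2T=o(nT_1),\qquad \mathbb E\|e_t\|^2+\mathbb E\|x_t\|^2\lesssim nT_1 .
$$
Therefore $\sum_iw_iG_i^2=\|x_T\|_w^2=\|e_T\|_w^2+o_p(m)$. Expand
$$
\|e_T\|_w^2=\sum_t\xi_t^2\|R_t\|_w^2+2\sum_t\xi_t\langle R_t,e_{t-1}\rangle_w. \tag{A.9}
$$

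By (A.4), the last sum has second moment $\lesssim q\,\mathbb E\sum_{t\in J}\langle R_t,e_{t-1}\rangle_w^2$. We split $e_{t-1}$ into $x_{t-1}$ and $e_{t-1}-x_{t-1}$. The process $x_t$ starts at zero and is constant between shocks. Applying the operator norm bound on each interval of constancy gives
$$
\sum_{t\in J}\langle R_t,x_{t-1}\rangle_w^2\lesssim p^2\kappa^2\sum_sz_s\|x_s\|^2 .
$$
Since $x_{s-1}$ and $R_s$ are $\mathcal T_{s-1}$-measurable,
$$
\mathbb E\sum_sz_s\|x_s\|^2\le2q\sum_s\mathbb E\big(\|x_{s-1}\|^2+\|R_s\|^2\big)\lesssim nT_1^2 .
$$
For the other part, the Cauchy–Schwarz inequality gives
$$
\sum_{t\in J}\langle R_t,e_{t-1}-x_{t-1}\rangle_w^2\lesssim p^2\|R^\circ\|_F^2\,\kappa^2q^2T\lesssim p^2\kappa^2nT_1^2 .
$$
The last sum in (A.9) thus has second moment $\lesssim qp^2\kappa^2nT_1^2=m^2\rho^2T_1=o(m^2)$.

In the first sum in (A.9), $\xi_t^2=z_t+v_t^2$. The terms with $v_t^2$ contribute $O(pq^2nT)=o(m)$. In the remaining terms we can replace $R$ by $B$, because
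$$
\mathbb E\sum_{i,t}w_iz_t|R_{it}^2-B_{it}^2|\lesssim pq\,\mathbb E\sum_{I\times J}\big(|f_{it}|+f_{it}^2\big)\lesssim m/\sqrt K .
$$
We can then replace $w_i$ by $d_i$, because $\sum_i\varepsilon_i\sum_tz_tB_{it}^2$ has second moment $\lesssim np\,\mathbb E(\sum_tz_t)^2\lesssim m^2/n_1$. Together with (A.8), this gives
$$
\sum_i\tilde p_i(1-\tilde p_i)G_i^2=\sum_{i,t}d_iz_tB_{it}^2+o_p(m). \tag{A.10}
$$

*Step 4: conclusion.* Now let $G_i=(G_i^y,G_i^w)^\top$, define $g_i$ likewise, and put
$$
S=\sum_i(d_i-\tilde p_i)G_i,\qquad V=\sum_i\tilde p_i(1-\tilde p_i)G_iG_i^\top .
$$
The first claim is (A.7). By (A.10) and polarization,
$$
V_{kl}=\sum_{i,t}d_iz_tB^k_{it}B^l_{it}+o_p(m)=O_p(m).
$$
The bound in the proof of Theorem 1, applied to $C^{kl}$, shows that $\hat V_{kl}$ differs from the same sum by $O_p(\sqrt m+m\rho)=o_p(m)$.

Given $\mathcal G$, the vector $S$ is a sum of independent centered terms and has variance $V$. For every $\epsilon>0$, (A.5) and (A.6) give
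$$
\frac pm\,\mathbb E\sum_i\|G_i\|^2\mathbf 1\{\|G_i\|>\epsilon\sqrt m\}
\lesssim\frac pm\sum_i\mathbb E\|G_i-g_i\|^2+\frac{p}{\epsilon^2m^2}\sum_i\mathbb E\|g_i\|^4
=o(1)+O\Big(\frac1{\epsilon^2n_1}\Big).
$$
The conditional Lindeberg condition therefore holds in probability. Since $V/m=O_p(1)$, the characteristic function estimate in the proof of Lindeberg's theorem gives the last claim, uniformly over bounded sets of $\lambda$. $\blacksquare$

**Proof of Theorem 2.** In the first case, put $\lambda=(1,0)^\top$.

In the second case, $|\pi|\le2M$, so again $m/M=O_p(1)$. Given $\mathcal G$, both $\delta$ and $\pi$ are sums of independent unit contributions. Their conditional variances are at most $8np(\sum_tz_t)^2=o_p(m^2)$. Hence $\tau_0=\mathbb E[\delta\mid\mathcal G]/\mathbb E[\pi\mid\mathcal G]$, set to zero if the denominator vanishes, satisfies $\tau_0=O_p(1)$ and $\tau-\tau_0=o_p(1)$. Lemma A.1 then gives $\hat\tau-\tau_0=o_p(1)$. Put $\lambda=(1,-\tau_0)^\top$.

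In both cases,
$$
\Delta=\lambda^\top S+o_p(\sqrt m),\qquad \hat\sigma^2=\lambda^\top V\lambda+o_p(m)=O_p(m).
$$
By tightness and Lemma A.1, every subsequence has a further subsequence along which
$$
\big(\Delta/\sqrt m,\ \hat\sigma^2/m,\ M/m\big)\to_d(\sigma\zeta,\ \sigma^2,\ M_\infty).
$$
Here $\zeta$ is standard normal and independent of $\sigma\ge0$, and $M_\infty>0$ almost surely. The event
$$
|\sigma\zeta|<\Phi^{-1}(1-\alpha/2)\max(\sigma^2,c_0M_\infty)^{1/2}
$$
is defined by an open set and has probability at least $1-\alpha$. The portmanteau theorem gives the coverage claim. Under nondegeneracy, $\sigma>0$ almost surely, and the continuous mapping theorem gives the normal limit. $\blacksquare$

**Proof of Proposition 1.** Drop the superscript $y$. By Step 1 above, $\hat\delta-\delta=\varepsilon^\top G+w^\top G=\varepsilon^\top B\xi+o_p(\sqrt m)$. We have $B-E=L-u$, and $|L_{it}|\le1$ because $L=\mathbb E[A\mid H_0]$. The variable $E_{it}$ is independent of $(L_{it},u_{it},\iota_i,z_t)$. Therefore, by Lemma 1,
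$$
\begin{aligned}
\mathbb E\|(L-u)^\circ\|_F^2&=\mathbb E\langle B^\circ,(L-u)^\circ\rangle
=\mathbb E\big[\langle R^\circ,L^\circ\rangle+\langle f^\circ,L^\circ\rangle-\langle B^\circ,u^\circ\rangle\big]\\
&\le\kappa\,\mathbb E\|L\|_*+3nT/\sqrt K+16nT/K=o(nT).
\end{aligned}
$$
By (A.4), it follows that $\varepsilon^\top(B-E)\xi=o_p(\sqrt m)$ and $\sum d_iz_t|B_{it}^2-E_{it}^2|=o_p(m)$. The second bound and Step 4 give the claim about $\hat V_{yy}$.

Finally, $E$ is independent of $(\varepsilon,\xi,d,z)$, so
$$
\mathbb E(\varepsilon^\top E\xi-d^\top Ez)^2\lesssim\mathbb E\sum_{i,t}\big(d_iv_t^2+w_i^2z_t+w_i^2v_t^2\big)\lesssim m(p+q)=o(m).\qquad\blacksquare
$$

**Proof of Corollary 1.** Consider an auxiliary design in which an independent fair coin cancels the event. The probability that no event occurs before $t$ is at least $1/2$. Hence Assumption 3.2 holds for large $T$, with $q=\Gamma/T$ and $m=\Gamma n_1$.

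The event of no cancellation belongs to $\mathcal G$ and has probability $1/2$. The conclusions of Lemma A.1 therefore survive conditioning on it, and this conditioning restores the original design. The proof of Theorem 2 then applies. $\blacksquare$

### A.3 Part III: Lower Bounds and Continuous Designs

**Proof of Theorem 3.** Let $D_i$ and $Z_t$ be binary. Set $W_{it}=D_iZ_t$, $Y_{it}(1)=0$, and $Y_{it}(0)=A_{it}$, so that $\delta=-d^\top Az$.

First let $H=A$ have independent uniform signs, with $p_i=p$ and $q_t=q$. Given the data, $\delta$ has variance $M$. Every estimator thus has mean squared error at least $\mathbb EM=m$.

*A pair of equivalent models.* Assume $T\le n$. The other case follows by transposition, because all assignments below are independent given $H$. Let $\Sigma$ be a sum of $T$ independent uniform signs. For $r\ge0$, define
$$
\Gamma_r=1/\mathbb P(\Sigma\ge r\sqrt T),\qquad \mu=\mathbb E[\Sigma\mid\Sigma\ge r\sqrt T]/T .
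$$
For $\theta\in\{-1,1\}$, generate a model as follows.

1. Draw all $D_i\sim\mathrm{Bernoulli}(\bar p)$ and $Z_t\sim\mathrm{Bernoulli}(\bar q)$ independently.
2. Set $s_t=\theta$ if $Z_t=1$. Otherwise let $s_t$ be an independent uniform sign.
3. Draw the rows of $A$ independently. Row $i$ is uniform on $\{-1,1\}^T$ if $D_i=0$, and uniform on $\{x\in\{-1,1\}^T:s^\top x\ge r\sqrt T\}$ if $D_i=1$.

Put $H=(s,A)$. The joint law factors as $\prod_t\mathbb P(s_t,Z_t)\prod_i\mathbb P(D_i,A_i\mid s)$. Given $H$, all assignments are therefore independent, and Bayes' rule gives
$$
p_i\le\frac{\Gamma_r\bar p}{1-\bar p+\Gamma_r\bar p}\le\Gamma_r\bar p,\qquad q_t\le\frac{2\bar q}{1+\bar q}\le2\bar q .
$$
Changing the sign of $A$ on exposed cells maps the law of $(D,Z,A)$ under $\theta$ to its law under $-\theta$. The observed data thus have the same distribution in both models. By symmetry across coordinates, $\mathbb E[\delta\mid s,D,Z]=-\theta\mu M$.

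*Part (a).* Take $r=0$, $\bar p=p/2$, and $\bar q=q/2$. Then $\Gamma_0\le2$, so Assumption 3.2 holds. Hölder's inequality and $\mathbb E\Sigma^4\le3T^2$ give $\mathbb E|\Sigma|\ge\sqrt{T/3}$. Hence $\mu\ge1/(2\sqrt{3T})$.

An estimator has the same mean in the two models, whereas $\mathbb E\delta=-\theta\mu m/4$. In one model, its root mean squared error is at least $\mu m/4\ge m/(14\sqrt T)$.

*Part (b).* Fix $r>0$. As $T\to\infty$, $\Gamma_r\to1/(1-\Phi(r))$. Also, $\mathbb V(\Sigma\mid\Sigma\ge r\sqrt T)/T$ converges to the variance of a truncated standard normal, which is less than one.

In an exposed row, the variables $s_tA_{it}$ are exchangeable. For large $T$ their sum has variance at most $T$, so their common covariance is at most $1/(T-1)$. A sum of $k$ of them thus has variance at most $2k$. It follows that $\mathbb V(\delta\mid s,D,Z)\le2M$. By Chebyshev's inequality, $\delta$ lies within $x\sqrt M$ of $-\theta\mu M$ with probability at least $1-2/x^2$.

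If $\mu\sqrt M>x+C/2$, an interval of length $C\sqrt M$ cannot meet these neighborhoods for both values of $\theta$. Since the data have the same law in both models, the two coverage probabilities sum to at most
$$
1+4/x^2+\mathbb P(\mu\sqrt M\le x+C/2).
$$
Choose $x$ with $4/x^2\le\epsilon$. We have $\mu\ge r/\sqrt T$, $M/(n\bar pT\bar q)\to_p1$, and $T\lesssim n\bar pT\bar q$. For a large enough fixed $r$, the last probability therefore tends to zero. The result follows with $\Gamma=2/(1-\Phi(r))$. $\blacksquare$

**Proof of Proposition 2.** In this proof, let $\varepsilon_i=D_i-\mathbb E[D_i\mid H]$ and $\xi_t=Z_t-\mathbb E[Z_t\mid H,Z_1,\dots,Z_{t-1}]$. Orthogonality of martingale differences and the fourth moment bounds give
$$
\varepsilon^\top\tilde D=\sum_i\mathbb V(D_i\mid H)+O_p(\sqrt n).
$$
Hence $n/\varepsilon^\top\tilde D=O_p(1)$, and in the same way $T/\xi^\top\tilde Z=O_p(1)$.

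Orthogonality also gives $\mathbb E\|A^\top\varepsilon\|^2+\mathbb E\|A\xi\|^2\lesssim nT$. Since the average $\bar\varepsilon$ is $O_p(n^{-1/2})$,
$$
\|\tilde A^\top\varepsilon\|\le\|A^\top\varepsilon\|+|\bar\varepsilon|\sqrt n\,\|A\|_F=O_p(\sqrt{nT}).
$$
Likewise, $\|\tilde A\xi\|=O_p(\sqrt{nT})$.

Let $F$ be the value of (4.1). Evaluating the objective at $\omega=\varepsilon/\varepsilon^\top\tilde D$ and $b=\beta$ shows that $F=O_p(1+T/n)$. The fitted residual is $e=(\beta-\hat\beta)\tilde Z+\tilde A^\top\hat\omega$. Multiplying by $\xi$ gives
$$
|\hat\beta-\beta|\,|\xi^\top\tilde Z|\le\|e\|\|\xi\|+\|\hat\omega\|\|\tilde A\xi\|\le\sqrt F\Big(\|\xi\|+\frac{\|\tilde A\xi\|}{\sqrt n}\Big)=\sqrt F\,O_p(\sqrt T).
$$
This proves the rate.

For the lower bound, let $T\le n$, the other case being symmetric. Take $D_i,Z_t,\nu_t,E_{it}$ to be independent standard normal variables, and set the fixed effects to zero. For $\theta=\pm1$, put
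$$
\gamma_t=\frac{\theta Z_t+\nu_t}{\sqrt T},\qquad A_{it}=D_i\gamma_t+E_{it},\qquad\beta=-\frac{\theta}{\sqrt T},\qquad H=(\gamma,A).
$$
Given $H$, the exposures and shocks are independent. Their conditional variances are $1/(1+\|\gamma\|^2)\to_p1/3$ and $1/2$, so the conditions of the proposition hold. The data satisfy $X_{it}=D_i\nu_t/\sqrt T+E_{it}$ for both values of $\theta$, while the two values of $\beta$ differ by $2/\sqrt T$. $\blacksquare$
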